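# Approximate Energy Minimization via Graph Cuts: Bounded Order Is Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative energy that is a sum of submodular terms on $k$ pixels each can be approximated by a graph cut within a factor $k^2/4$, whatever the number $n$ of pixels. Does a bound independent of $n$ survive when only the energy as a whole is submodular? We show that it does not, once $k$ is a large enough constant. For every $k\ge 2330$ we construct nonnegative submodular energies with $k$-wise interactions for which every graph cut approximation loses a factor $\Omega(n^{1/394})$, however many auxiliary nodes it uses. The same bound, divided by $r$, holds for approximation by sums of arbitrary submodular terms on $r$ variables. It follows that any graph cut substitute for these energies, if fixed before the data term is known, gives polynomially suboptimal labelings for some data term. The orders $4\le k<2330$ remain open.

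**Keywords:** graph cuts, higher-order energies, submodularity, approximation.

## 1 Introduction

The class $\mathcal F^k$ consists of the energies on $n$ binary pixels that are sums of terms involving at most $k$ pixels each. Equivalently, it consists of the polynomials of degree at most $k$. Every submodular energy in $\mathcal F^2$ or $\mathcal F^3$ is represented exactly by a graph cut [4, 12]. Freedman and Drineas [9] gave sufficient conditions for general $k$, and pointed out that it is unclear what submodularity amounts to inside $\mathcal F^k$. They also argued that approximation guarantees are an acceptable replacement for exactness.

These two remarks suggest a question. *Is every nonnegative submodular energy in $\mathcal F^k$ a graph cut, up to a factor that depends only on $k$?*

The factor cannot always be 1, because Živný, Cohen and Jeavons [15] found submodular energies on four pixels that no graph represents. Otherwise the known results favor a positive answer. Devanur *et al.* [6] approximate a normalized nonnegative submodular function of $k$ variables by a directed cut within $k^2/4$. Axiotis *et al.* [1] apply this term by term, and so minimize sums of small submodular terms with few maximum flow computations. The matching lower bound in [6] uses a function whose degree equals its number of variables, and it does not allow auxiliary nodes. We know of no earlier lower bound that grows with $n$ while $k$ stays fixed.

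However, a sum can be submodular although its terms are not. From $k=4$ on, this global property is co-NP-complete to recognize [5, 10]; see [7] for recent algebraic certificates. We show that it is also much weaker than termwise submodularity as a basis for approximation. Our contributions are as follows.

1. **Approximate representation.**
   (a) For every $k\ge2330$, there are explicit nonnegative submodular energies in $\mathcal F^k$ that are a factor $\Omega(n^{1/394})$ away from every graph cut, with no limit on auxiliary nodes or weights. For each such $k$, the worst-case factor is therefore $n^{\Theta(1)}$.
   (b) The same energies are a factor $\Omega(n^{1/394}/r)$ away from every sum of submodular terms on $r$ variables, again with unlimited auxiliary variables.
2. **Approximate minimization.** Suppose that one of these energies is replaced by a fixed graph cut surrogate, which need not be close to it in value. Then for some nonnegative data term, every labeling that the surrogate returns has $\Omega(n^{1/788})$ times the optimal energy.

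We have chosen the constants to keep the proofs short. Section 2 treats representation, and Section 3 treats minimization.

## 2 Approximate Representations

Let $\mathcal G^r$ be the class of functions
$$G(X)=\min_Y Q(X,Y),$$
where $Y$ is any finite list of auxiliary binary variables and $Q$ is a sum of real-valued submodular terms, each depending on at most $r$ variables. Every such $G$ is submodular, and $\mathcal G^2$ is the class of functions represented by graph cuts [12]. We say that $G$ *approximates* an energy $E\ge0$ *within* $\rho\ge 1$ if $E\le G\le\rho E$ at every labeling.

Section 2.1 gives an inequality satisfied by the nonnegative members of $\mathcal G^r$, and Section 2.2 reviews the termwise case. In Section 2.3 we state the main theorem and prepare its ingredients. We define the energy in Section 2.4, prove that it is submodular in Section 2.5, and show in Section 2.6 that it violates the inequality by a polynomial factor.

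### 2.1 A Necessary Inequality

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum of labelings. The following theorem adapts an argument of [6] to sums of terms with auxiliary variables.

**Theorem 1** *Let $G\in\mathcal G^r$ be nonnegative, and let $\mathcal T$ be a family of labelings. Suppose that $X=\bigvee_j\bigwedge_{T\in\mathcal T_j}T$ for one or more nonempty subfamilies $\mathcal T_j\subseteq\mathcal T$. Then*
$$G(X)\le r\sum_{T\in\mathcal T}G(T). \tag{1}$$

**Proof:** We first make the terms of $Q=\sum_\alpha Q_\alpha$ nonnegative. Let $W^*$ be a labeling that minimizes $Q$. The Lovász extensions of the $Q_\alpha$ are finite convex functions, and $W^*$ minimizes their sum over the solid cube [13]. They therefore have subgradients $p_\alpha$ at $W^*$ whose sum $p$ satisfies $\langle p,W-W^*\rangle\ge0$ on the cube. Each $p_\alpha$ is supported on the variables of $Q_\alpha$. In the identity
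$$Q(W)=Q(W^*)+\sum_i p_i(W_i-W_i^*)+\sum_\alpha\big[Q_\alpha(W)-Q_\alpha(W^*)-\langle p_\alpha,W-W^*\rangle\big], \tag{2}$$
every term is nonnegative and submodular, and depends on at most $r$ variables.

Extend each $T\in\mathcal T$ by auxiliary values $Y_T$ with $Q(T,Y_T)=G(T)$. Put $W^j=\bigwedge_{T\in\mathcal T_j}(T,Y_T)$ and $W=\bigvee_jW^j$. Then $W$ extends $X$, so $G(X)\le Q(W)$.

Let $R$ be a term of (2). Being nonnegative and submodular, it is subadditive under both $\wedge$ and $\vee$. In particular $R(W^j)\le\sum_{T\in\mathcal T}R(T,Y_T)$. On the variables of $R$, the labeling $W$ agrees with the join of at least one and at most $r$ of the $W^j$. Hence $R(W)\le r\sum_{T\in\mathcal T}R(T,Y_T)$. Summing over $R$ gives (1). □

### 2.2 Revisiting the Termwise Case

Theorem 1.1 of [6] states that a nonnegative submodular function of $k\ge2$ variables, vanishing at both constant labelings, is approximated within $k^2/4$ by a directed cut function. Each bracket in (2) vanishes at both constant labelings, because $p_\alpha$ is a base of $Q_\alpha-Q_\alpha(\mathbf 0)$ that is tight at $W^*$.

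Approximating the brackets separately, as in [1], shows that a nonnegative energy which is a sum of submodular $k$-wise terms is approximated within $k^2/4$ by a member of $\mathcal G^2$. Taking a single term shows that $n^2/4$ suffices for every nonnegative submodular energy.

### 2.3 The General $\mathcal F^k$ Case

Without submodular terms, a polynomial dependence on $n$ is unavoidable for large $k$.

**Theorem 2** *There is a constant $c_0>0$ with the following property. For every sufficiently large $n$ there is a submodular energy $E\in\mathcal F^{2330}$ on $n$ pixels, with $\min E=0$, such that for all $r\ge 2$, if some $G\in\mathcal G^r$ approximates $E$ within $\rho$, then*
$$\boxed{\;\rho\ \ge\ \frac{c_0\,n^{1/394}}{r}\;} \tag{3}$$

We will construct an expensive labeling that is a join of meets of cheap ones. The pattern comes from Razborov's rank method [14], in which a matrix of high rank is covered by submatrices of low rank. The difficulty here is to obtain such behavior from a submodular polynomial of constant degree. We use three ingredients.

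Throughout, $q>274$ is a prime, and $C$ denotes a positive constant, independent of $q$, that may change from line to line. Let $\Pi=\mathbb F_q^2$. For a function $v$ on $\Pi$ and a nonempty set $Z\subseteq\Pi$, we write $v(Z)$ for the **average** of $v$ over $Z$.

The first ingredient is a standard moment bound for limited independence; compare [3].

**Lemma 1** *Let $d\in\{14,274\}$, and let $L\subset\Pi$ be the graph of a uniformly random polynomial of degree less than $d$. For every $v:\Pi\to[0,1]$,*
$$\mathbb E\,\big(v(L)-v(\Pi)\big)^d\le Cq^{-d/2}.$$

**Proof:** We have $v(L)-v(\Pi)=q^{-1}\sum_{\xi\in\mathbb F_q}Z_\xi$, where $Z_\xi$ is the value of $v$ at the point of $L$ above $\xi$, minus its expectation. The $Z_\xi$ are centered, bounded by 1 in absolute value, and $d$-wise independent. In the expansion of the $d$-th power, a product has expectation zero if some index occurs exactly once. The other products involve at most $d/2$ distinct indices, so there are at most $(d/2)^dq^{d/2}$ of them. □

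The second ingredient is a polynomial with two different descriptions. Near the plane $b=c$ it is a power of $a$. Near the plane $a=b$ it is a nondecreasing function that vanishes at $c=0$.

**Lemma 2** *There is a real polynomial $\omega(a,b,c)$ of degree $1164$, with $\omega(1,1,1)=1$, such that on $[0,1]^3$:*

*(i) $0\le\omega\le C\big(c+(a-b)^{274}\big)$;*

*(ii) every first partial derivative of $\omega$ is at least $-C(a-b)^{274}$;*

*(iii) every first or second partial derivative of $\omega-a^{1164}$ has absolute value at most $C(b-c)^{14}$.*

**Proof:** We truncate a binomial expansion, as in two-point Hermite interpolation. Let $K=291$, and set
$$\beta=\sum_{j=16}^{K}\binom Kj(b-c)^j(a-b)^{K-j},\qquad \omega=\big(a^{2K}-a^K\beta\big)^2.$$
The degree is $4K=1164$, and $\omega(1,1,1)=1$. The difference $\omega-a^{4K}$ is a multiple of $\beta$, and hence of $(b-c)^{16}$. This gives (iii).

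By the binomial theorem, $(a-c)^K-\beta$ is a multiple of $(a-b)^{276}$. So is $\omega-\gamma^2$, where
$$\gamma(a,c)=a^{2K}-a^K(a-c)^K.$$
With $u=a-c\le a$, the derivatives of $\gamma$ are
$$\gamma_c=Ka^Ku^{K-1},\qquad \gamma_a=Ka^{K-1}\big[2a^K-u^{K-1}(u+a)\big].$$
The first is nonnegative because $K$ is odd. The second is nonnegative because $u^{K-1}(u+a)$ is negative for $u<-a$ and at most $2a^K$ for $|u|\le a$. Since $\gamma(a,0)=0$, we have $0\le\gamma\le Kc$. Thus $\gamma^2$ is nondecreasing in each variable and at most $Cc$, which gives (i) and (ii). □

The third ingredient determines how the terms of the energy share pixels. For $m=(\xi,\eta)\in\Pi$, let
$$\phi(m)=(\eta,1,\xi,\dots,\xi^{13})^\top\in\mathbb F_q^{15},$$
with coordinates numbered $0,\dots,14$. Let $S=\{s\in\mathbb F_q^{15}:s_0=1\}$, and for $s\in S$ define the *curve*
$$P_s=\{m\in\Pi:s^\top\phi(m)=0\}.$$
The curves are exactly the graphs of the polynomials of degree less than 14. Let $\mathcal A$ be the set of symmetric $15\times15$ matrices over $\mathbb F_q$. We put
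$$D=|S|=q^{14},\qquad N=|\mathcal A|=q^{120}.$$
We will couple each $A\in\mathcal A$ to the matrices $A+ss^\top$. This is a variant of the degree-two short code graph; see [2]. Note that $s$ can be read from row 0 of $ss^\top$.

**Lemma 3** *Let $A\in\mathcal A$, $s\in S$ and $B=A+ss^\top$.*

*(i) If $m\in P_s$, then $A\phi(m)=B\phi(m)$.*

*(ii) We have $m\in P_s$ if and only if $\phi(m)^\top A\phi(m)=\phi(m)^\top B\phi(m)$.*

*(iii) If $m,m'\notin P_s$, then no $H\in\mathcal A$ satisfies both $H\phi(m)=A\phi(m)$ and $H\phi(m')=B\phi(m')$.*

**Proof:** Parts (i) and (ii) follow from $(B-A)\phi(m)=\big(s^\top\phi(m)\big)s$. In (iii), by symmetry of the matrices, $\phi(m')^\top H\phi(m)$ would equal both $\phi(m')^\top A\phi(m)$ and $\phi(m')^\top B\phi(m)$. These differ by $\big(s^\top\phi(m)\big)\big(s^\top\phi(m')\big)\ne0$. □

### 2.4 The Energy

A *probe* is the graph $L\subset\Pi$ of a polynomial of degree less than 274. There are $q^{274}$ probes. Let $w$ be the vector of the following variables:

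- $z_{m,u}$, for $m\in\Pi$ and $u\in\mathbb F_q^{15}$;
- $x_{A,L}$, for $A\in\mathcal A$ and each probe $L$.

Let $w'=(z',x')$ be a second copy of $w$. The labeling of the pixels is
$$X=(w,\ \mathbf 1-w'),$$
so the second copy is **complemented**. There are $n=2(q^{17}+q^{394})$ pixels. In order to differentiate, we let all variables range over $[0,1]$.

For $A\in\mathcal A$, define a function $z_A$ on $\Pi$ by $z_A(m)=z_{m,A\phi(m)}$, and define $z'_A$ likewise. The *block* of $A$ consists of the $q^2$ variables $z_A(m)$ and the $q^{274}$ variables $x_{A,L}$. Give variable $i$ the weight $\pi_i^A=q^{-2}$ if it is of the first kind, $\pi_i^A=q^{-274}$ if it is of the second, and $\pi_i^A=0$ if it is outside the block. Set
$$h_A(w)=\sum_i\pi_i^Aw_i\in[0,2],\qquad \kappa_A=h_A(4-h_A).$$
Then
$$h_A\le\kappa_A\le4,\qquad \partial_i\kappa_A\ge0,\qquad \partial_i\partial_j\kappa_A=-2\pi_i^A\pi_j^A. \tag{4}$$

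The basic factor of the energy applies $\omega$ to the averages of $z_A$ over a probe, the plane and a curve:
$$f_{A,s}(w)=q^{-274}\sum_{L:\,L\cap P_s=\emptyset}x_{A,L}\;\omega\big(z_A(L),\,z_A(\Pi),\,z_A(P_s)\big). \tag{5}$$
Write $f_{A,s}=f^0_{A,s}+f^1_{A,s}$, where $f^0$ is obtained by using $a^{1164}$ in place of $\omega$, and $f^1$ by using $\omega-a^{1164}$. Let $\epsilon=q^{-137}$.

**Lemma 4** *Everywhere on the solid cube, and for all variables $i,j$ of $w$:*

*(a) $0\le f_{A,s}\le C\big(z_A(P_s)+\epsilon\big)$;*

*(b) $-Cq\epsilon\,\pi_i^A\le\partial_if_{A,s}\le Cq\,\pi_i^A$;*

*(c) $\sum_{s\in S}\big|\partial_i\partial_jf^1_{A,s}\big|\le CDq^{-5}\,\pi_i^A\pi_j^A$.*

*Moreover, $f_{A,s}(\mathbf 1)\ge1/4$.*

**Proof:** Lemma 1 with $d=274$ gives
$$q^{-274}\sum_L\big(z_A(L)-z_A(\Pi)\big)^{274}\le C\epsilon. \tag{6}$$
Together with Lemma 2(i), this proves (a).

If $i$ is an $x$-variable, (b) follows from $0\le\omega\le C$. Suppose that $i$ is a $z$-variable. Probes and curves have $q$ points, so the derivative of each of the three averages in (5) lies in $[0,q\pi_i^A]$. The upper bound in (b) follows from the chain rule. The lower bound follows from the chain rule, Lemma 2(ii) and (6).

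The same bound on the derivatives of the averages, with Lemma 2(iii), gives
$$\big|\partial_i\partial_jf^1_{A,s}\big|\le Cq^2\,\pi_i^A\pi_j^A\,\big(z_A(\Pi)-z_A(P_s)\big)^{14}.$$
Here we use second derivatives of $\omega-a^{1164}$ for two $z$-variables, and first derivatives for one variable of each kind. For two $x$-variables the left side is zero. Summing over $s$ and applying Lemma 1 with $d=14$ proves (c).

Finally, $f_{A,s}(\mathbf 1)$ is the fraction of probes that miss $P_s$. This is the probability that a random polynomial of degree less than 274 has no root. By the Bonferroni inequalities it is at least
$$1-1+\binom q2q^{-2}-\binom q3q^{-3}=\frac{q^2-1}{3q^2}\ge\frac14.\qquad\square$$

We can now define the energy. In every sum over $(A,s)\in\mathcal A\times S$, the letter $B$ stands for $A+ss^\top$. Let
$$\begin{aligned}
E_1&=\sum_{A,s}f_{A,s}(w)\,f_{B,s}(w'),\\
E_2&=Dq^{-274}\sum_{A,L}\Big[x_{A,L}\big(1-z_A(L)^{1164}\big)+x'_{A,L}\big(1-z'_A(L)^{1164}\big)\Big],\\
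E_3&=Dq^{-4}\sum_A\kappa_A(w)\,\kappa_A(w'),\\
E_4&=q^2\epsilon\sum_{A,s}\Big[\kappa_A(w)+\kappa_B(w')+h_A(w)\,h_B(w')\Big],
\end{aligned}$$
and set
$$E=E_1+\lambda\,(E_2+E_3+E_4), \tag{7}$$
where $\lambda$ is a large constant independent of $q$. The term $E_1$ produces the violation of (1), and the other three terms restore submodularity.

All four parts are nonnegative and vanish at $w=w'=\mathbf 0$, so $\min E=0$. The degree of $E$ is at most $2\cdot1165$, so $E\in\mathcal F^{2330}$.

### 2.5 Submodularity

It suffices to show that the mixed second derivatives of $E$ with respect to the pixel labels are nonpositive on the solid cube. Integration over a two-dimensional face then gives the submodular inequality on that face, and these inequalities imply all the others. Since $w'$ is complemented, we need $\partial_i\partial_jE\ge0$ for variables in different copies, and $\partial_i\partial_jE\le0$ for distinct variables in the same copy. In this subsection the constants $C$ do not depend on $\lambda$.

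**Different copies.** Let $i$ belong to $w$ and $j$ to $w'$. By Lemma 4(b),
$$\partial_i\partial_jE_1=\sum_{A,s}\partial_if_{A,s}(w)\,\partial_jf_{B,s}(w')\ \ge\ -Cq^2\epsilon\sum_{A,s}\pi_i^A\pi_j^B=-C\,\partial_i\partial_jE_4.$$
Also $\partial_i\partial_jE_2=0$, and $\partial_i\partial_jE_3\ge0$ by (4). Hence $\partial_i\partial_jE\ge0$ once $\lambda\ge C$.

**The same copy.** Let $i$ and $j$ belong to $w$, and hold $w'$ fixed. Split $E_1=E_1^0+E_1^1$ by splitting its first factor into $f^0_{A,s}+f^1_{A,s}$.

Up to terms that are affine in $w$, the function $E_1^0+\lambda E_2$ is a linear combination of the polynomials $x_{A,L}\,z_A(L)^{1164}$. Their second derivatives are nonnegative. Since $f_{B,s}(w')\le C$, each has coefficient at most $(C-\lambda)Dq^{-274}$. Thus $\partial_i\partial_j(E_1^0+\lambda E_2)\le0$ for $\lambda\ge C$.

For $E_1^1$ we use the overlap between blocks. Lemma 3(i) and (4) give
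$$z'_B(P_s)=z'_A(P_s)\le q\,z'_A(\Pi)\le q\,\kappa_A(w').$$
By Lemma 4(a), it follows that $f_{B,s}(w')\le C\big(q\kappa_A(w')+\epsilon\big)$. This bound does not depend on $s$, so Lemma 4(c) yields
$$\partial_i\partial_jE_1^1\le C\sum_A\big(Dq^{-4}\kappa_A(w')+Dq^{-5}\epsilon\big)\,\pi_i^A\pi_j^A.$$
On the other hand, (4) gives
$$\partial_i\partial_j(E_3+E_4)=-2\sum_A\big(Dq^{-4}\kappa_A(w')+Dq^{2}\epsilon\big)\,\pi_i^A\pi_j^A.$$
Hence $\partial_i\partial_jE\le0$ for $\lambda\ge C$.

For two variables of $w'$, index the sums by $(B,s)$, with $A=B-ss^\top$, and repeat the argument with the copies exchanged. We now fix $\lambda$ large enough for all these cases. Then $E$ is submodular.

### 2.6 Violating the Inequality

The expensive labeling $X^*$ is given by $w=w'=\mathbf 1$. By Lemma 4,
$$E(X^*)\ge ND/16=q^{134}/16. \tag{8}$$
The family $\mathcal T$ will consist of two kinds of cheap labelings. To estimate their energies, note that at every labeling
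$$E_3\le16\,NDq^{-4}=16\,q^{130},\qquad E_4\le12\,q^2\epsilon ND=12/q. \tag{9}$$

Call the variables $x_{A,L}$ and $x'_{B,L'}$ *linked* if $B-A=ss^\top$ for some $s\in S$ and both $L$ and $L'$ miss $P_s$. When $E_1$ is expanded using (5), every summand contains the product of a linked pair.

**Local labelings.** For each $(A,s)$, with $B=A+ss^\top$, define $T_{A,s}$ by setting the following variables of $w$ and $w'$ to 1, and all others to 0:

- $z_A(m)$ and $z'_B(m)$, for $m\notin P_s$;
- $x_{A,L}$ and $x'_{B,L}$, for the probes $L$ that miss $P_s$.

At this labeling only the summand $(A,s)$ of $E_1$ can be nonzero. Since $z_A(P_s)=z'_B(P_s)=0$, Lemma 4(a) gives $E_1\le C\epsilon^2$. Every selected probe has average 1, so $E_2=0$.

If $\kappa_H(w)>0$, then $H\phi(m)=A\phi(m)$ for some $m\notin P_s$. If $\kappa_H(w')>0$, then $H\phi(m')=B\phi(m')$ for some $m'\notin P_s$. By Lemma 3(iii) these cannot both hold, so $E_3=0$.

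With (9), we obtain $E(T_{A,s})\le C/q$. The $ND$ local labelings therefore have total energy at most $Cq^{133}$. For each linked pair, one of them sets both variables to 1.

**Rectangle labelings.** Let $I$ be a set of $x$-variables and $I'$ a set of $x'$-variables such that $I\times I'$ contains no linked pair. Set the variables in $I\cup I'$ and all the $z$- and $z'$-variables to 1, and set the rest to 0. Then $E_1=E_2=0$, and (9) gives $E\le Cq^{130}$.

We claim that $O(q^3)$ such rectangles cover all unlinked pairs $(x_{A,L},x'_{B,L'})$, where $A$ and $B$ are now arbitrary. In the following list, the first condition defines $I$ and the second defines $I'$.

1. For $\theta\in\mathbb F_q$, take $A_{00}=\theta$ and $B_{00}\ne\theta+1$.
2. For $1\le\mu,\nu\le14$ and $\theta\in\mathbb F_q^3$, take $(A_{\mu\nu},A_{0\mu},A_{0\nu})=\theta$ and $B_{\mu\nu}-\theta_1\ne(B_{0\mu}-\theta_2)(B_{0\nu}-\theta_3)$.
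3. For $m\in\Pi$ and $\theta\in\mathbb F_q$, take $\phi(m)^\top A\phi(m)=\theta$ and $\phi(m)^\top B\phi(m)=\theta$. Form two rectangles, one by also requiring $m\in L$, and the other by also requiring $m\in L'$.

A symmetric matrix $M$ equals $ss^\top$ for some $s\in S$ exactly when $M_{00}=1$ and $M_{\mu\nu}=M_{0\mu}M_{0\nu}$ for all $\mu,\nu\ge1$. So the first two types cover precisely the pairs for which $B-A$ is not of this form. When $B-A=ss^\top$, Lemma 3(ii) shows that the pair lies in a rectangle of the third type precisely when $L$ or $L'$ meets $P_s$. Thus the rectangles contain every unlinked pair and no linked pair. There are $q+196q^3+2q^3$ of them, which proves the claim.

We add two more rectangle labelings: one with $I$ empty and $I'$ containing all the $x'$-variables, and its mirror image. The rectangle labelings then have total energy at most $Cq^{133}$.

**Proof of Theorem 2:** Let $\mathcal T$ consist of the local labelings and these rectangle labelings. We have shown that
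$$\sum_{T\in\mathcal T}E(T)\le Cq^{133}. \tag{10}$$

For every variable $i$ of $w$ and every variable $j$ of $w'$, some member of $\mathcal T$ has $w_i=w'_j=1$. For two $x$-variables this was shown above, and the last two labelings cover all remaining cases.

Let $\mathcal T_i$ be the set of members with $w_i=1$. Since the second half of a labeling is $\mathbf 1-w'$, the meet of $\mathcal T_i$ has label 1 at $i$ and label 0 on the entire second half. The join of these meets over $i$ is therefore $(\mathbf 1,\mathbf 0)=X^*$.

Suppose that $G\in\mathcal G^r$ and $E\le G\le\rho E$. By (8), Theorem 1 and (10),
$$\frac{q^{134}}{16}\le G(X^*)\le r\sum_{T\in\mathcal T}G(T)\le Cr\rho\,q^{133}.$$
Hence $r\rho\ge q/C$, which gives (3) when $n=2(q^{17}+q^{394})$.

For any other large $n$, take the largest prime $q$ for which the construction fits, and add pixels on which $E$ does not depend. Fixing their labels turns an approximation of the padded energy into an approximation of $E$. By Bertrand's postulate, $q=\Omega(n^{1/394})$. □

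## 3 Approximate Minimization

In applications, $E$ serves as a prior and is added to a data term that depends on the image. A graph cut that replaces $E$ only has to produce good labelings, and one might hope that this is easier than matching the values of $E$. We show that the two requirements are equivalent up to a constant and a squaring of the factor.

### 3.1 Defining surrogates

A *data term* is a function $U(X)=\sum_iU_i(X_i)$ with all $U_i\ge0$. We call $G$ a *$\rho$-surrogate* for $E$ if, for every data term $U$, some minimizer $X$ of $G+U$ satisfies
$$(E+U)(X)\le\rho\,\min(E+U). \tag{11}$$
In that case every minimizer satisfies (11). Indeed, we can make a given minimizer unique by adding to $U$ a small multiple of the Hamming distance from it, and then let the multiple tend to zero.

Adding a constant to $G$ does not affect the definition. If $G$ approximates $E$ within $\rho$, then it is a $\rho$-surrogate, because $E+U\le G+U\le\rho(E+U)$.

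### 3.2 From surrogates to approximations

**Theorem 3** *Suppose that $\min E=\min G=0$, and that $G$ is a submodular $\rho$-surrogate for $E$. Then $2\rho G$ approximates $E$ within $4\rho^2$.*

**Proof:** We identify labelings with sets of pixels. Edmonds' min-max theorem [8] states that for a submodular function $g$ with $g(\emptyset)=0$, there are weights $u_i\ge0$ of total $-\min g$ such that $g(Z)+\sum_{i\in Z}u_i\ge0$ for all $Z$.

Fix $X$, and apply this to the two functions
$$g_+(Z)=G(X\cup Z)-G(X)\quad(Z\cap X=\emptyset),\qquad g_-(Z)=G(X\setminus Z)-G(X)\quad(Z\subseteq X).$$
This assigns a weight $u_i$ to every pixel. The two totals $t_\pm=-\min g_\pm$ lie in $[0,G(X)]$. Define the data term $U(Y)=\sum_{i\in Y\triangle X}u_i$. By submodularity,
$$G(Y)\ge G(X)+g_+(Y\setminus X)+g_-(X\setminus Y)\ge G(X)-U(Y). \tag{12}$$
Since $U(X)=0$, the labeling $X$ minimizes $G+U$. Evaluating $E+U$ at a zero of $E$ and using (11), we get
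$$E(X)\le\rho\,(t_++t_-)\le2\rho\,G(X).$$

For the other direction, (12) at a zero of $G$ gives $G(X)\le t_++t_-$. Let $Z_\pm$ minimize $g_\pm$, and put $Y_\pm=X\triangle Z_\pm$. Then $G(Y_\pm)=G(X)-t_\pm$ and $U(Y_\pm)\le t_\pm$. By (12), we must have $U(Y_\pm)=t_\pm$, and both $Y_\pm$ minimize $G+U$. So (11) gives
$$t_\pm\le(E+U)(Y_\pm)\le\rho\,(E+U)(X)=\rho\,E(X).$$
Hence $G(X)\le2\rho E(X)$. Together, the two bounds say that $E\le2\rho G\le4\rho^2E$. □

**Corollary 1** *Let $E$ be the energy of Theorem 2. If $G\in\mathcal G^r$ is a $\rho$-surrogate for $E$, then*
$$\rho\ge\tfrac12\sqrt{c_0/r}\;n^{1/788}.$$

**Proof:** Subtract $\min G$ from $G$, and apply Theorems 3 and 2. □

### 3.3 Fixed vs. adaptive surrogates

Corollary 1 concerns a surrogate chosen before the data term. It is not a hardness result: $E+U$ is submodular, so it can be minimized exactly in polynomial time [11]. Nor does it exclude an algorithm that builds a sequence of graphs after seeing the data. Theorem 2 does show that such an algorithm, if it is to handle all of $\mathcal F^k$ for large $k$, cannot rely on approximating the energy by a graph cut within a factor depending only on $k$, as is done for submodular terms in [1].

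For $k\le3$, nonnegative submodular energies in $\mathcal F^k$ are graph cuts exactly. For $k\ge2330$, they can be polynomially far from every graph cut. We have not determined the first order at which the factor becomes unbounded, and in particular we do not know whether it is 4.
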